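# Worst-Case Size of Approximate Multiparametric Linear Programming Solutions, up to a Constant Factor per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate solution of a multiparametric linear program is a lookup table of affine maps, at least one of which is feasible and $\epsilon$-optimal at each parameter vector. We determine the worst-case length of such a table, up to a factor $C^p$ with $C$ absolute, for every number $p$ of right-hand side parameters, every convex body $\Theta$ of parameter vectors, and every relative tolerance $\eta=\epsilon/L\le1$. The worst case is taken over programs of any size that are feasible and have an $L$-Lipschitz value function on the $\eta$-neighborhood of $\Theta$, in the norm with unit ball $\Theta-\Theta$. The length is

$$(p/\eta)^{p/2}\min_{0\le k\le p}s_k(\Theta)\,(p\eta)^{-k/2},$$

where $s_k(\Theta)$ is the least volume ratio between a $k$-dimensional projection of $\Theta$ and a simplex contained in it. The upper bound is attained by interpolation on possibly overlapping simplices; the lower bound holds for arbitrary affine maps on arbitrary regions. For a box, the length is $(p/\eta)^{p/2}$, and a continuous solution attains it. For a simplex, it is $\min\{1/\eta,\sqrt{p/\eta}\}^p$, and no assumption outside $\Theta$ is needed.

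**Key Words.** Multiparametric programming, linear programming, approximation methods, complexity analysis, triangulations, model predictive control.

## 1. Introduction

When the right-hand side of a linear program depends affinely on a parameter vector, an optimizer can be written as a piecewise affine function of the parameters (Ref. 1). In model predictive control, this function is computed offline and stored as a lookup table (Ref. 2). The main obstacle is the length of the table, which can be exponential in the size of the program even with one parameter (Ref. 3).

Filippi (Ref. 4) proposed to give up exact optimality while keeping exact feasibility. His algorithm interpolates optimizers on a simplex and subdivides the simplex until the error in the objective is at most $\epsilon$. Interpolation methods were later developed for convex programs (Refs. 5–6). The running time in Ref. 4 is bounded in terms of the number of simplices returned, but that number is left as an unknown function of $\epsilon$. This gap was noted again in Ref. 7, which treats one parameter. Two questions arise. How long must a table be, in terms of the tolerance and the number of parameters? Would affine maps other than simplicial interpolants give much shorter tables?

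For a fixed number $p$ of parameters, the dependence on the tolerance can be read from results on convex approximation. The case $p=1$ is analyzed in Ref. 8. A convex body in $\mathbb R^{p+1}$ can be approximated within $\delta$ by a polytope with $O(\delta^{-p/2})$ vertices (Ref. 9), and Naszódi, Nazarov, and Ryabogin (Ref. 10) showed that the implied constant is at most exponential in $p$. Vertices, however, correspond to sample points, whereas table entries correspond to the simplices joining them. Arya, Arya, da Fonseca, and Mount (Ref. 11) obtained $O(\delta^{-p/2})$ faces in total, treating the dimension as a constant. We are not aware of matching bounds on table length when $p$ varies, or of a description of the role of the parameter set.

In this paper, we give such bounds for every convex body $\Theta$ of parameter vectors, for programs that are feasible and have a Lipschitz value function on a small neighborhood of $\Theta$. The bounds agree up to an absolute constant per parameter. When the relative tolerance $\eta$ is at most $1/p$, the worst-case length is $(p/\eta)^{p/2}$, whatever the shape of $\Theta$. For larger tolerances, it falls below this value exactly to the extent that some projection of $\Theta$ resembles a simplex in volume. For instance, at a fixed tolerance, a box requires $p^{p/2}e^{O(p)}$ entries, while a simplex requires only $e^{O(p)}$. In all cases, simplicial interpolation is worst-case optimal among all tables of affine maps, up to the same factor.

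The upper bound starts from a packing argument in the tradition of Macbeath regions (Ref. 12). The idea of comparing volumes in a body and in its polar comes from Refs. 10–11. We then perturb the sample points at random, as in smoothed analysis (Refs. 13–14), and bound the sum of the reciprocal volumes of the resulting simplices. The lower bound rests on a volume estimate for the set where one affine map can be feasible and nearly optimal. Our results concern the length of the table; we do not bound the time needed to construct it.

## 2. Multiparametric Linear Programming

We use the program of Ref. 4,

$$(\mathrm{LP}_\theta)\qquad \max_x\{c^Tx: Ax\le b+F\theta\},\qquad x\in\mathbb R^n,\quad \theta\in\mathbb R^p,$$

and assume that its dual is feasible. Let $\bar\Theta$ be the set of parameters for which $(\mathrm{LP}_\theta)$ is feasible. The value function $\phi$ is finite, concave, and piecewise affine on $\bar\Theta$. Let $\Theta\subseteq\bar\Theta$ be a convex body, i.e., a compact convex set with nonempty interior.

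An *$\epsilon$-table* is a finite list of affine maps $x^j:\mathbb R^p\to\mathbb R^n$ such that, for every $\theta\in\Theta$, some $x^j(\theta)$ is feasible for $(\mathrm{LP}_\theta)$ and satisfies $c^Tx^j(\theta)\ge\phi(\theta)-\epsilon$. Nothing is required of the regions where the maps are used.

For a simplex $S\subseteq\bar\Theta$, let $\hat\phi_S$ be the affine function on $S$ that agrees with $\phi$ at the vertices. A *simplicial $\epsilon$-table* is a finite family of $p$-simplices $S\subseteq\bar\Theta$ that covers $\Theta$ and satisfies $\phi-\hat\phi_S\le\epsilon$ on each $S\cap\Theta$. Interpolating optimizers at the vertices of $S$ gives a feasible solution with value $\hat\phi_S$ (Ref. 4, Proposition 3.2), so a simplicial table yields an $\epsilon$-table of the same length. We call it *conforming* if its simplices meet face to face. In this case, choosing one optimizer per vertex gives a continuous solution.

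Let $B=\Theta-\Theta$, and let $\|\cdot\|$ be the norm with unit ball $B$. The program is *$(L,\eta)$-regular* if $\Theta+\eta B\subseteq\bar\Theta$ and

$$|\phi(\theta)-\phi(\theta')|\le L\|\theta-\theta'\| \tag{1}$$

on $\Theta+\eta B$. For example, (1) holds if each point of this set has a dual optimizer $\lambda$ such that $\lambda^TF\theta$ varies by at most $L$ over $\Theta$.

Put $s_0(\Theta)=1$. For $1\le k\le p$, define

$$s_k(\Theta)=\inf\left\{\frac{\operatorname{vol}(M\Theta)}{\operatorname{vol}T}:\ M\in\mathbb R^{k\times p},\ \operatorname{rank}M=k,\ T\subseteq M\Theta\text{ a }k\text{-simplex}\right\}.$$

These numbers are at least 1. Finally, let

$$\Psi(\Theta,\eta)=(p/\eta)^{p/2}\min_{0\le k\le p}s_k(\Theta)\,(p\eta)^{-k/2}. \tag{2}$$

All these notions are invariant under affine changes of the parameters. Throughout, $C$ denotes an absolute constant, whose value may change from one occurrence to the next.

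**Theorem 2.1.** Let $\Theta\subset\mathbb R^p$ be a convex body, $L>0$, $0<\eta\le1$, and $\epsilon=\eta L$.

(i) Every $(L,\eta)$-regular program has a simplicial $\epsilon$-table with at most $C^p\Psi(\Theta,\eta)$ simplices. It also has a conforming one with at most $C^p(p/\eta)^{p/2}$ simplices.

(ii) There is an $(L,1)$-regular program for which every $\epsilon$-table has at least $C^{-p}\Psi(\Theta,\eta)$ entries.

If $\eta\le1/p$, the minimum in (2) is attained at $k=0$. A continuous solution is then worst-case optimal for every $\Theta$, up to the factor $C^p$.

For general $\Theta$, the neighborhood cannot be omitted. Indeed, let $\Theta$ be a polytope with $N$ vertices, and let the program, with zero objective, ask for convex weights that express $\theta$ in terms of the vertices. At each vertex, the only feasible solution is a coordinate vector. An affine map on $\mathbb R^p$ takes at most $p+1$ such values, so $N/(p+1)$ entries are needed. In the setting of Ref. 4, however, the neighborhood is unnecessary.

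**Theorem 2.2.** Let $\Theta\subseteq\bar\Theta$ be a $p$-simplex on which (1) holds, and let $\epsilon=\eta L$ with $L>0$ and $0<\eta\le1$. There is a simplicial $\epsilon$-table with at most

$$C^p\min\{1/\eta,\sqrt{p/\eta}\}^p$$

simplices, all contained in $\Theta$. If $\eta\le1/p$, it can be chosen to be a triangulation of $\Theta$.

The next proposition evaluates (2) for a family of parameter sets ranging from boxes to simplices. Together with Theorem 2.1(ii), its case $j=p$ shows that Theorem 2.2 is sharp. Recall that a centered zonotope in $\mathbb R^l$ is a finite sum $Z=\sum_i[-u^i,u^i]$, and that

$$\operatorname{vol}Z=2^l\sum_{|J|=l}|\det(u^i:i\in J)|. \tag{3}$$

**Proposition 2.1.** Let $\Theta$ be the product of a $j$-simplex and a $(p-j)$-dimensional zonotope, and let $0<\eta\le1$. Then

$$(3e)^{-p}\le\frac{\Psi(\Theta,\eta)}{(p/\eta)^{p/2}\max\{1,p\eta\}^{-j/2}}\le1 .$$

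**Proof.** The upper bound follows from $s_0=s_j=1$. For the lower bound, the terms with $k\le j$ are covered by $s_k\ge1$.

Let $k>j$, and let $T\subseteq M\Theta$ be a $k$-simplex. After a translation, $M\Theta=X+Z$, where $X$ is convex, $0\in X$, $\dim X\le j$, and $Z$ is a centered zonotope. Each edge vector of $T$ lies in $X-X+2Z$. By multilinearity,

$$k!\operatorname{vol}T\le3^k|\det(x^1,\dots,x^m,2z^1,\dots,2z^l)|$$

for some independent $x^i\in X$ and some $z^i\in Z$, with $m\le j$ and $l=k-m$.

Let $Z'$ be the projection of $Z$ on the orthogonal complement of the $x^i$. By (3), the Cauchy–Binet formula, and Hadamard's inequality, any $l$ vectors of $2Z'$ have determinant at most $l^{l/2}\operatorname{vol}Z'$ in absolute value. By Fubini's theorem,

$$\operatorname{vol}(M\Theta)\ge\operatorname{vol}_m\operatorname{conv}\{0,x^1,\dots,x^m\}\cdot\operatorname{vol}Z'.$$

Hence $k!\operatorname{vol}T\le3^km!\,l^{l/2}\operatorname{vol}(M\Theta)$. Since $k!/m!\ge l!\ge e^{-p}p^l$ and $k-j\le l\le p$, we get $s_k\ge(3e)^{-p}p^{(k-j)/2}$. Therefore $s_k(p\eta)^{-k/2}\ge(3e)^{-p}(p\eta)^{-j/2}$. □

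We close this section with the published results used below. We write $H^\circ$ for the polar of $H$, $|\cdot|$ for the Euclidean norm, and $D$ for its unit ball. The volume of $D$ in $\mathbb R^d$ is $\omega_d\le(2\pi e/d)^{d/2}$. Let $H\subset\mathbb R^d$ be a convex body.

(F1) If $H$ has centroid 0, then $\operatorname{vol}H\cdot\operatorname{vol}H^\circ\le\omega_d^2$ (Blaschke–Santaló; Ref. 15, Chapter 10).

(F2) There is an interior point $v$ of $H$, the Santaló point, such that $(H-v)^\circ$ has centroid 0 (Ref. 15, Chapter 10).

(F3) We have $\operatorname{vol}(H-H)\le4^d\operatorname{vol}H$ (Rogers–Shephard; Ref. 15, Chapter 10).

(F4) If $H$ has centroid 0, then $\operatorname{vol}(H\cap(-H))\ge2^{-d}\operatorname{vol}H$ (Milman–Pajor; Ref. 16).

(F5) There is an absolute constant $\beta\ge 1$ with the following property. If $H=-H$, then, after an invertible linear transformation of $H$, the body $H$ is covered by at most $\beta^d$ translates of $D$, and $D$ is covered by at most $\beta^d$ translates of $H$ and by at most $\beta^d$ translates of $H^\circ$ (Milman; Ref. 17, Chapter 8).

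## 3. Algorithm

This section gives the geometric construction behind both upper bounds. Let $d\ge2$, and let $H\subset\mathbb R^d$ be a convex body with 0 in its interior. Define

$$h(y)=\max\{y^Tx:x\in H\},\qquad g_y(x)=h(y)-y^Tx .$$

For $v\in\operatorname{int}H$, we have $(H-v)^\circ=\{y:g_y(v)\le1\}$. We first choose sample points so that every linear objective is nearly maximized by one of them, while the sets of objectives served by the different points have small total volume.

**Proposition 3.1.** For $0<\delta<1$, there is a finite set $V\subset\operatorname{int}H$ such that

$$\max_{v\in V}y^Tv\ge(1-\delta)h(y)\quad\text{for all }y, \tag{4}$$

$$\sum_{v\in V}\operatorname{vol}(H-v)^\circ\le(64/\delta)^d\operatorname{vol}H^\circ. \tag{5}$$

**Proof.** Let $\gamma=\delta/4$. For each $a$ with $h(a)=1$, let $U_a=\{x\in H:g_a(x)\le\gamma\}$, and let $v_a$ be the Santaló point of $U_a$. Put

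$$R_a=a+\frac\gamma4\left[(U_a-v_a)^\circ\cap(v_a-U_a)^\circ\right].$$

By (F2), (F4), and $U_a\subseteq H$,

$$\operatorname{vol}R_a\ge(\delta/32)^d\operatorname{vol}(H-v_a)^\circ. \tag{6}$$

Let $y\in R_a$. The linear function defined by $y-a$ varies by at most $\gamma/2$ on $U_a$. Choose $x_a\in H$ with $a^Tx_a=1$. For $x\in H$, put $m=\max\{g_a(x),\gamma\}$. The point $x_a+(\gamma/m)(x-x_a)$ belongs to $U_a$, so $|(y-a)^T(x-x_a)|\le m/2$. Thus

$$g_a(x)-m/2\le y^T(x_a-x)\le g_a(x)+m/2 .$$

The left-hand side is always at least $-\gamma/2$, whence $0\le h(y)-y^Tx_a\le\gamma/2$. It follows that

$$g_a(x)-m/2\le g_y(x)\le g_a(x)+m/2+\gamma/2. \tag{7}$$

Taking $x=0$ in (7) gives $h(y)\le2$, so $R_a\subseteq2H^\circ$. Taking $x=v_a$ gives $g_y(v_a)\le2\gamma$. If $y$ also belongs to $R_{a'}$, the left inequality in (7), applied to $a'$, then gives $g_{a'}(v_a)\le4\gamma=\delta$.

Choose a maximal family of pairwise disjoint sets $R_a$. It is finite, since each $R_a$ contains a ball of radius $\gamma/(4\operatorname{diam}H)$. Let $V$ consist of the corresponding points $v_a$. Every $R_{a'}$ meets a member of the family, which proves (4). Summing (6) over the family proves (5). □

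For a finite set $V$, let $\nu(y)$ be the number of points $v\in V$ with $y^Tv>1$.

**Proposition 3.2.** If $V\subset\operatorname{int}H$ is finite and $0<t\le1$, then

$$\int_{h(y)\le1+t}\nu(y)\,dy\le2^dt^{d+1}\sum_{v\in V}\operatorname{vol}(H-v)^\circ .$$

**Proof.** Fix $v\in V$. If $y^Tv>1$ and $h(y)\le1+t$, then $1<h(y)\le1+t$ and $y$ lies in the cone $\Gamma=\{y:g_y(v)\le t\,h(y)\}$. By homogeneity, these points have volume at most $[(1+t)^d-1]\operatorname{vol}(\Gamma\cap H^\circ)$. Now $(1+t)^d-1\le2^dt$ and $\Gamma\cap H^\circ\subseteq t(H-v)^\circ$. Summing over $v$ gives the result. □

The sample points are joined into simplices as follows.

**Algorithm 3.1**

Input. A finite set $V$ spanning $\mathbb R^d$, and $\delta>0$.

Output. A family of bases $\sigma\subseteq V$ of $\mathbb R^d$.

Step 1. For each $v\in V$, draw independently $r_v\in[1,1+\delta]$, with distribution function $q(s)=((s-1)/\delta)^d$ on this interval.

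Step 2. For each basis $\sigma\subseteq V$, let $y_\sigma$ solve $v^Ty=r_v$, $v\in\sigma$.

Step 3. Return the bases $\sigma$ such that $v^Ty_\sigma\le r_v$ for all $v\in V$.

Almost surely, $v^Ty_\sigma\ne r_v$ for every basis $\sigma$ and every $v\notin\sigma$; we assume this from now on. Let

$$P=\operatorname{conv}\left(\{0\}\cup\{v/r_v:v\in V\}\right).$$

The facets of $P$ not containing 0 are exactly the simplices $\operatorname{conv}\{v/r_v:v\in\sigma\}$, with $\sigma$ returned. Therefore the cones generated by the returned bases meet face to face and cover $\operatorname{cone}(V)$. In particular, the simplices $\operatorname{conv}(\{0\}\cup\sigma)$, of volume $|\det\sigma|/d!$, have disjoint interiors.

**Proposition 3.3.** Let $Y\subseteq\mathbb R^d$ be a Borel set, and let $N_Y$ be the number of returned bases with $y_\sigma\in Y$. Suppose that the sum of $|\det\sigma|$ over these bases is almost surely at most $\Lambda$. Then

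$$(\mathbb E N_Y)^2\le\frac\Lambda d\left(\frac{ed}\delta\right)^d\int_Y\nu(y)\,dy .$$

**Proof.** Let $\Sigma$ be the sum of $1/|\det\sigma|$ over the same bases. The Cauchy–Schwarz inequality gives $N_Y^2\le\Lambda\Sigma$, so it suffices to bound $\mathbb E\Sigma$.

Extend $q$ by 0 and 1 outside $[1,1+\delta]$, and let $\rho$ be its density. Write $q_v=q(v^Ty)$ and $\rho_v=\rho(v^Ty)$. For a fixed basis $\sigma$, the vector $y_\sigma$ has density $|\det\sigma|\prod_{v\in\sigma}\rho_v$ and is independent of the $r_v$ with $v\notin\sigma$. Hence

$$\mathbb E\Sigma=\int_Y\ \sum_{\sigma}\ \prod_{v\in\sigma}\rho_v\prod_{v\notin\sigma}(1-q_v)\,dy, \tag{8}$$

where the sum is over all bases in $V$.

Put $\bar q=\sum_vq_v$. The second product in (8) is at most $e^{d-\bar q}$. Moreover, $\rho_v\le(d/\delta)q_v^{1-1/d}$, and exactly $\nu(y)$ of the $q_v$ are positive. Hölder's inequality gives

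$$\sum_\sigma\prod_{v\in\sigma}\rho_v\le\frac1{d!}\Big(\sum_v\rho_v\Big)^d\le\frac{(d/\delta)^d}{d!}\,\nu(y)\,\bar q^{\,d-1}.$$

Since $\bar q^{\,d-1}e^{-\bar q}\le(d-1)!$, the integrand in (8) is at most $(ed/\delta)^d\nu(y)/d$. □

**Proposition 3.4.** If $H$ has centroid 0 and $0<\delta\le1/4$, there is a simplicial polytope $P$ with $(1-2\delta)H\subseteq P\subseteq H$ and at most $(C(d-1)/\delta)^{(d-1)/2}$ facets.

**Proof.** Apply Algorithm 3.1 to the set $V$ of Proposition 3.1. By (4), $\operatorname{conv}V\supseteq(1-\delta)H$. Thus

$$H\supseteq P\supseteq(1+\delta)^{-1}\operatorname{conv}V\supseteq(1-2\delta)H .$$

In particular, 0 is interior to $P$, so all facets of $P$ correspond to returned bases.

Again by (4), every returned basis satisfies $h(y_\sigma)\le(1+\delta)/(1-\delta)\le1+3\delta$. For $Y=\{y:h(y)\le1+3\delta\}$, Proposition 3.2 and (5) give

$$\int_Y\nu(y)\,dy\le3\delta\cdot384^d\operatorname{vol}H^\circ .$$

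We may take $\Lambda=d!\operatorname{vol}H$ in Proposition 3.3. By (F1),

$$(\mathbb E N_Y)^2\le3\,(768\pi e^2)^d\,(d-1)!\,\delta^{-(d-1)}\le(C(d-1)/\delta)^{d-1}.$$

Some outcome therefore has the required number of facets. □

## 4. Upper Bound

We first translate Proposition 3.4 into a statement about interpolation.

**Proposition 4.1.** Consider a norm on $\mathbb R^l$, $l\ge1$, with unit ball $B'$. Let $G$ be a nonempty compact convex set of diameter at most 2, let $0<\gamma\le1$, and let $f$ be concave and 1-Lipschitz on $G+\gamma B'$. Then $G$ is covered by at most $(Cl/\gamma)^{l/2}$ simplices of dimension $l$ that lie in $G+\gamma B'$ and meet face to face, and whose vertex interpolant $\hat f$ satisfies $f-\hat f\le\gamma$ on $G$.

**Proof.** The set $G'=G+\gamma B'$ has diameter at most 4. Thus the last coordinate varies by at most 5 on the convex body

$$H=\{(\theta,t):\theta\in G',\ \min\nolimits_{G'}f-1\le t\le f(\theta)\}.$$

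Let $(\bar\theta,\bar t)$ be its centroid, and let $\kappa=\gamma/10$. Proposition 3.4, with $\delta=\kappa/2$, gives a simplicial polytope $P$ with at most $(Cl/\gamma)^{l/2}$ facets such that

$$(1-\kappa)H+\kappa(\bar\theta,\bar t)\subseteq P\subseteq H .$$

The upper facets of $P$ project onto a triangulation of the projection of $P$. Since the vertices of $P$ lie on or below the graph of $f$, the interpolant $\hat f$ on this triangulation satisfies $\hat f(\theta)\ge t$ for all $(\theta,t)\in P$.

For $\theta\in G$, write $\theta=(1-\kappa)\theta'+\kappa\bar\theta$. The distance from $\theta$ to $\bar\theta$ is at most 3, so the distance from $\theta$ to $\theta'$ is at most $3\kappa/(1-\kappa)\le\gamma/3$. Hence $\theta'\in G'$, the point $\theta$ is covered, and

$$\hat f(\theta)\ge(1-\kappa)f(\theta')+\kappa\bar t\ge f(\theta')-5\kappa\ge f(\theta)-\gamma .\qquad\square$$

To obtain the $k$th term in (2), we use Proposition 4.1 in $p-k$ directions and only the Lipschitz condition in the remaining $k$.

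**Proof of Theorem 2.1(i).** We may assume that $L=1$ and $0\in\Theta$, so that $\Theta\subseteq B$. Proposition 4.1, with $G=\Theta$ and $\gamma=\eta$, gives the conforming table. It also accounts for the term $k=0$.

Let $1\le k\le p$ and $\gamma=\eta/3$. Choose $M$ and $T\subseteq M\Theta$ with $\operatorname{vol}(M\Theta)\le2s_k(\Theta)\operatorname{vol}T$. Choosing in $\Theta$ a preimage of each vertex of $T$, we get a $k$-simplex $\tilde T\subseteq\Theta$ that $M$ maps bijectively onto $T$.

By (F4), $T$ contains a translate of a convex body $T_0=-T_0$ with $\operatorname{vol}T_0\ge2^{-k}\operatorname{vol}T$. Take a maximal family of disjoint translates of $(\gamma/2)T_0$ with centers in $M\Theta$. They lie in a translate of $(1+\gamma/2)M\Theta$, so there are at most $2s_k(\Theta)(6/\gamma)^k$ of them. The translates of $\gamma T_0$ with the same centers cover $M\Theta$. Hence $M\Theta$ is covered by the same number of sets $y+\gamma T$, each of which meets $M\Theta$.

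For each such $y$, define

$$G_y=\{\theta'\in\Theta-\gamma\tilde T:M\theta'=y\}.$$

This set is nonempty, has diameter at most 2, and lies in $\Theta+\gamma B$. The sets $G_y+\gamma\tilde T$ cover $\Theta$. Apply Proposition 4.1 to $\phi$ and $G_y$ in the affine space $\{\theta':M\theta'=y\}$, with $B'=B\cap\ker M$. We obtain at most $(Cp/\gamma)^{(p-k)/2}$ simplices $\tau\subseteq\Theta+2\gamma B$ that cover $G_y$, with error at most $\gamma$ on $G_y$. If $k=p$, we take for $\tau$ the single point $G_y$.

Each set $\tau+\gamma\tilde T$ lies in $\Theta+\eta B$. It is affinely a product of two simplices, because the direction spaces of $\tau$ and $\tilde T$ are complementary. Its staircase triangulation has $\binom pk\le2^p$ simplices and no new vertices (Ref. 18, Section 6.2). We put all these simplices in the table; they cover $\Theta$.

Let $S$ be one of them. Its vertices have the form $v^i+\gamma u^i$, with $v^i$ a vertex of $\tau$ and $u^i$ a vertex of $\tilde T$. Let $\theta\in S\cap\Theta$ have barycentric coordinates $\mu_i$, and put $\theta'=\sum_i\mu_iv^i$. Then $\theta'\in\tau\cap G_y$ and $\|\theta-\theta'\|\le\gamma$. Therefore

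$$\hat\phi_S(\theta)\ge\sum_i\mu_i\phi(v^i)-\gamma=\hat\phi_\tau(\theta')-\gamma\ge\phi(\theta')-2\gamma\ge\phi(\theta)-\eta .$$

The number of simplices is at most

$$C^ps_k(\Theta)\,\eta^{-k}(p/\eta)^{(p-k)/2}=C^p(p/\eta)^{p/2}s_k(\Theta)(p\eta)^{-k/2}.$$

Choosing the best $k$ completes the proof. □

## 5. Lower Bound

Consider a program that expresses $\theta$ as a convex combination of given points. An affine map may use many more than $p+1$ of these points, and the set where it is nearly optimal need not be convex. The next proposition shows that neither freedom gains more than an exponential factor in volume.

**Proposition 5.1.** Let $\|\cdot\|_*$ be a norm on $\mathbb R^p$, and let $\Delta$ be the largest absolute determinant of $p$ vectors in its unit ball. Let $W\subset\mathbb R^p$ be finite, let $x_w:\mathbb R^p\to\mathbb R$ be affine for each $w\in W$, and let $r>0$. Let $R$ be the set of points $\theta$ such that

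$$x_w(\theta)\ge0\ \ (w\in W),\qquad\sum_wx_w(\theta)=1,\qquad\sum_wx_w(\theta)w=\theta,\qquad\sum_wx_w(\theta)\|w-\theta\|_*\le r .$$

Then $\operatorname{vol}R\le3^{p+1}(3r)^p\omega_p^2\Delta$.

**Proof.** The set $R$ is compact, and we may assume that it has positive volume. The two equations then hold identically in $\theta$. Thus the gradients of the $x_w$ satisfy

$$\sum_w\nabla x_w=0,\qquad\sum_ww(\nabla x_w)^T=I. \tag{9}$$

The vectors $x(\theta)$, $\theta\in R$, lie in the $\ell_1$ unit ball of a linear space of dimension at most $p+1$. By comparing volumes in that space, a maximal subset with mutual $\ell_1$ distances greater than 1 has at most $3^{p+1}$ elements. Hence $R$ is covered by at most $3^{p+1}$ sets of the form

$$R_0=\{\theta\in R:\|x(\theta)-x(\theta^0)\|_1\le1\},\qquad\theta^0\in R .$$

Let $\theta\in R_0$ and $m_w=\min\{x_w(\theta),x_w(\theta^0)\}$. Then $\sum_wm_w\ge1/2$, so

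$$\tfrac12\|\theta-\theta^0\|_*\le\sum_wm_w\left(\|w-\theta\|_*+\|w-\theta^0\|_*\right)\le2r .$$

Consequently, $\sum_wx_w(\theta)\|w-\theta^0\|_*\le5r$. With $u^w=\|w-\theta^0\|_*\nabla x_w$, we get

$$\sum_w|(u^w)^T(\theta-\theta^0)|\le\sum_w\left(x_w(\theta)+x_w(\theta^0)\right)\|w-\theta^0\|_*\le6r .$$

This means that $R_0-\theta^0\subseteq6rZ^\circ$, where $Z=\sum_w[-u^w,u^w]$.

Put $z^w=(w-\theta^0)/\|w-\theta^0\|_*$, with $z^w=0$ if $w=\theta^0$. By (9), $\sum_wz^w(u^w)^T=I$. The Cauchy–Binet formula and (3) give $1\le\Delta\,2^{-p}\operatorname{vol}Z$. By (F1), $\operatorname{vol}Z^\circ\le2^{-p}\omega_p^2\Delta$. Hence $\operatorname{vol}R_0\le(3r)^p\omega_p^2\Delta$. □

**Proof of Theorem 2.1(ii).** We may assume that $L=1$. Choose coordinates in which (F5) holds for $B$. By (F3), $\operatorname{vol}\Theta\ge(4\beta)^{-p}\omega_p$. Since $\Theta$ lies in a translate of $B$, it is covered by at most $\beta^{2p}$ translates of $B^\circ$. After translating $\Theta$, which does not change $B$, we have

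$$\operatorname{vol}(\Theta\cap B^\circ)\ge(4\beta^3)^{-p}\omega_p. \tag{10}$$

We now construct the program. Let $\Theta_1$ be a polytope containing $\Theta+B$, and define

$$\psi(\theta)=\max\{a^T\theta-|a|^2/2:a\in2B^\circ\}.$$

Restricting $a$ to a sufficiently dense finite subset of $2B^\circ$ gives a convex piecewise affine function $\psi_0$ with $\psi-\eta\le\psi_0\le\psi$ on $\Theta_1$. It is 2-Lipschitz for $\|\cdot\|$. Let $W$ be the vertex set of the subdivision of $\Theta_1$ into the regions where $\psi_0$ is affine. Consider

$$\max_x\Big\{-\tfrac12\sum_{w\in W}\psi_0(w)x_w:\ x\ge0,\ \sum_wx_w=1,\ \sum_wx_ww=\theta\Big\}. \tag{11}$$

Writing each equation as two inequalities puts (11) in the form $(\mathrm{LP}_\theta)$. For $\theta\in\Theta_1$, its value is at most $-\psi_0(\theta)/2$ by convexity. This value is attained by using the vertices of a region containing $\theta$. Thus (11) is $(1,1)$-regular.

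Define the norm

$$\|u\|_*=\max\{z^Tu:z\in B^\circ,\ |z|\le\sqrt\eta\},$$

whose unit ball is $\operatorname{conv}(B\cup\eta^{-1/2}D)$. Let $\theta\in\Theta\cap B^\circ$, so that $\psi(\theta)=|\theta|^2/2$. For $z\in B^\circ$, the choice $a=\theta+z$ gives

$$\psi(w)\ge\psi(\theta)+\theta^T(w-\theta)+z^T(w-\theta)-|z|^2/2 .$$

Hence $\psi(w)\ge\psi(\theta)+\theta^T(w-\theta)+\|w-\theta\|_*-\eta/2$. If $x$ is feasible and $\eta$-optimal in (11), averaging over $w$ gives

$$\sum_wx_w\|w-\theta\|_*\le\sum_wx_w\psi_0(w)-\psi_0(\theta)+\tfrac32\eta\le4\eta .$$

So Proposition 5.1 applies to each entry of an $\eta$-table, with $r=4\eta$, and the resulting sets $R$ cover $\Theta\cap B^\circ$. By (10), the length $N$ of the table satisfies

$$N\ge\frac{C^{-p}}{\omega_p\eta^p\Delta}\ge\frac{C^{-p}p^{p/2}}{\eta^p\Delta}. \tag{12}$$

It remains to bound $\Delta$. By multilinearity, it is attained by $k$ independent vectors $u^1,\dots,u^k\in B$ and $p-k$ vectors of $\eta^{-1/2}D$, for some $k$. Thus $\Delta\le\eta^{-(p-k)/2}J$, where $J$ is the $k$-dimensional volume of the parallelepiped spanned by the $u^i$, and $J=1$ if $k=0$.

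For $k\ge1$, let $M$ be the orthogonal projection onto the span of the $u^i$, written in an orthonormal basis. By (F5), $\operatorname{vol}(M\Theta)\le\beta^p\omega_k$. Fix $\theta^0\in\Theta$. Each $Mu^i$ is a difference of two vectors of $M(\Theta-\theta^0)$. Expanding the determinant, we find in $M\Theta$ a simplex with vertex $M\theta^0$ and volume at least $J/(2^kk!)$. By the definition of $s_k$,

$$J\le\frac{2^kk!\,\beta^p\omega_k}{s_k(\Theta)}\le\frac{C^pp^{k/2}}{s_k(\Theta)} .$$

The last bound also holds for $k=0$. Substituting it in (12), we get

$$N\ge C^{-p}(p/\eta)^{p/2}s_k(\Theta)(p\eta)^{-k/2}\ge C^{-p}\Psi(\Theta,\eta).\qquad\square$$

The number of variables in (11) is not polynomially bounded. For simplicial tables on a box, the worst case already occurs for a small program.

**Example 5.1.** Let $\Theta=[0,1]^p$. Let $\mathcal A$ be a grid on $[-1,2]$ that includes the endpoints, has spacing at most $\sqrt\eta$, and has at most $5/\sqrt\eta$ points. Consider

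$$\max_x\Big\{-\frac1{4p}\sum_{i=1}^px_i:\ x_i\ge2a\theta_i-a^2\ \ (a\in\mathcal A),\ \ -1\le\theta_i\le2,\ \ i=1,\dots,p\Big\}.$$

This program is $(1,1)$-regular, and its optimizer satisfies $\theta_i^2-\eta/4\le x_i\le\theta_i^2$. Let $S$ belong to a simplicial $\eta$-table, and let $\theta\in S\cap\Theta$ have barycentric coordinates $\mu_w$ with respect to the vertices $w$ of $S$. Then $\sum_w\mu_w|w-\theta|^2\le4p\eta+p\eta/4$. We apply Proposition 5.1 with the Euclidean norm, $\Delta=1$, and $r=3\sqrt{p\eta}$. It shows that the table has at least $C^{-p}(p/\eta)^{p/2}$ simplices.

On the other hand, the exact solution has at most $(25/\eta)^{p/2}$ regions. Thus the worst-case optimality of simplicial tables does not extend to individual programs.

## 6. Simplicial Parameter Sets

We now prove Theorem 2.2. Since no point outside $\Theta$ is available, the construction must respect all faces of $\Theta$. The simplices near a face can have steep slopes, and we count them separately.

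**Proof of Theorem 2.2.** Let $L=1$ and $d=p+1$. In barycentric coordinates,

$$\Theta=\Big\{\mu\in\mathbb R^d_+:\sum_i\mu_i=1\Big\}.$$

Suppose first that $\eta>1/p$. Given $\mu\in\Theta$, round each coordinate down to a multiple of $\eta/d$, getting $z$, and put $s=1-\sum_iz_i$. Then $0\le s<\eta$ and $\mu\in z+s\Theta\subseteq\Theta$. This simplex has diameter $s$, so its interpolation error is at most $\eta$. The finitely many points with $s=0$ are covered by the other simplices, which are closed. The number of vectors $z$ is at most

$$\binom{\lfloor d/\eta\rfloor+d}{d}\le(2e/\eta)^{p+1}\le2ep\,(2e/\eta)^p,$$

as required.

Suppose now that $\eta\le1/p$, and put $\delta=\eta/48$ and $t=8\delta$. Write $\phi(\mu)=\min_j(w^j)^T\mu$ on $\Theta$, keeping only the pieces that agree with $\phi$ on a nonempty relatively open set. Let $\phi^*=\max_\Theta\phi$. By (1), the entries of each $w^j$ differ by at most 1, and $\phi\ge\phi^*-1$ on $\Theta$. Hence all these entries lie in $[\phi^*-2,\phi^*+1]$. Define

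$$a^j_i=(\phi^*+4-w^j_i)/3\in[1,2],\qquad f(x)=\max_j\sum_ia^j_i|x_i| .$$

Then $f$ is a norm on $\mathbb R^d$, with $\|x\|_1\le f(x)\le2\|x\|_1$, and $f=(\phi^*+4-\phi)/3$ on $\Theta$. Let $H$ be its unit ball and $h$ the support function of $H$. We have $\|y\|_\infty\le2h(y)$, so $\operatorname{vol}H^\circ\le4^d$.

Let $V_0$ be given by Proposition 3.1. For each $v\in V_0$, form all the nonzero vectors obtained from $(|v_1|,\dots,|v_d|)$ by setting to zero a set of coordinates that includes all those smaller than $\delta/d$. Let $V$ be the set of these vectors. Each of them lies in the convex hull of the sign changes of its $v$. The function

$$v\mapsto\operatorname{vol}(H-v)^\circ=\frac1{d!}\int\exp(v^Ty-h(y))\,dy$$

is convex on $\operatorname{int}H$ and invariant under sign changes. Therefore its sum over $V$ is at most $2^d(64/\delta)^d4^d$. With $\nu$ defined by $V$, Proposition 3.2 gives

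$$\int_{h(y)\le1+t}\nu(y)\,dy\le C^d\delta. \tag{13}$$

Write $y=y^+-y^-$ for the positive and negative parts of a vector. If $y^+\ne0$, apply (4) to $y^+$ and $V_0$. In the resulting point, take absolute values, and set to zero the coordinates that are smaller than $\delta/d$ or lie outside the support of $y^+$. This gives a point $v\in V$, supported in the support of $y^+$, with

$$y^Tv\ge(1-\delta)h(y^+)-\delta\|y^+\|_\infty\ge(1-3\delta)h(y^+). \tag{14}$$

In particular, $V$ contains a positive multiple of each coordinate vector, so $\operatorname{cone}(V)=\mathbb R^d_+$.

Apply Algorithm 3.1 to $V$. The cones of the returned bases cut $\Theta$ in a triangulation. By (14), each returned basis satisfies

$$h(y_\sigma^+)\le(1+\delta)/(1-3\delta)\le1+t. \tag{15}$$

Let $\mu=\sum_{v\in\sigma}\alpha_vv\in\Theta$, with $\alpha_v\ge0$. By homogeneity, the interpolant of $f$ on this triangulation satisfies

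$$\hat f(\mu)=\sum_{v\in\sigma}\alpha_vf(v)\le\sum_{v\in\sigma}\alpha_vr_v=y_\sigma^T\mu\le(1+t)f(\mu)\le f(\mu)+2t .$$

The interpolation error for $\phi$ is thus at most $6t=\eta$.

It remains to count the bases. For $v\in\sigma$, the inequality $y_\sigma^Tv\ge1$ and (15) imply

$$(y_\sigma^-)^Tv\le t. \tag{16}$$

Since $\sigma$ is a basis, for each $i$ some $v\in\sigma$ has $v_i\ne0$, and hence $v_i\ge\delta/d$. So all entries of $y_\sigma$ are at least $-8d$. It follows that $y_\sigma$ belongs to one of the $2^d$ sets

$$Y_I=\{y:h(y^+)\le1+t,\ \ -8d\le y_i<-1\ \ (i\in I),\ \ y_i\ge-1\ \ (i\notin I)\},$$

where $I\subseteq\{1,\dots,d\}$.

Fix $I$ and let $k=|I|$. If $y_\sigma\in Y_I$, then (16) shows that $\operatorname{conv}(\{0\}\cup\sigma)$ lies in

$$\Big\{x\ge0:\sum_{i\in I}x_i\le t,\ \sum_{i\notin I}x_i\le1\Big\}.$$

This set has volume $t^k/(k!(d-k)!)$. We may therefore take $\Lambda=2^dt^k$ in Proposition 3.3.

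Next, let $y\in Y_I$, and let $y'$ be obtained by replacing the entries indexed by $I$ with arbitrary numbers in $[-1,0]$. Then $y'\ge y$, so $\nu(y')\ge\nu(y)$. For $x\ge0$, let $\tilde x$ agree with $x$ on the support of $y^+$ and vanish elsewhere. Since all $a^j_i\ge1$,

$$\sum_i|y'_i|x_i\le(1+t)f(\tilde x)+\|x-\tilde x\|_1\le(1+t)f(x).$$

Thus $h(y')\le1+t$. Averaging over the replaced entries, integrating over $Y_I$, and using (13), we obtain

$$\int_{Y_I}\nu(y)\,dy\le(8d)^k\int_{h(y)\le1+t}\nu(y)\,dy\le(8d)^kC^d\delta .$$

Proposition 3.3 now gives

$$(\mathbb E N_{Y_I})^2\le C^d(8dt)^k(d/\delta)^{d-1}.$$

Finally, $\eta\le1/p$ implies $8dt\le3$. Summing over $I$, we find that the expected number of simplices is at most $C^p(p/\eta)^{p/2}$. Some outcome has no more than this number. □

## 7. Conclusions

For programs that are feasible and have a Lipschitz value function near the parameter set, formula (2) gives the worst-case length of an approximate solution up to a factor $C^p$. It does not depend on the numbers of variables and constraints. For the simplicial parameter sets of Ref. 4, the length grows like $\eta^{-p}$ as $\eta$ decreases to $1/p$, and like $(p/\eta)^{p/2}$ afterwards.

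The proof of Theorem 2.1(i) uses only the concavity of the value function and the fact that interpolated optimizers are feasible, with value at least $\hat\phi_S$. Under the same regularity assumption, it therefore applies to the jointly convex programs of Ref. 5, whenever their optima are attained.

Three questions remain. When $\eta>1/p$ and the minimum in (2) is attained at a positive $k$, our simplices may overlap, and we do not know whether a continuous solution of the same length exists. We also do not know the worst-case length of general tables when the size of the program is polynomially bounded. Finally, it would be useful to attain (2) by a procedure as simple to run as the recursion of Ref. 4.
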